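\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\LARGE\bf An Elementary Proof of Fast Convergence\\
in Semi-Anonymous Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Log-linear learning steers the agents of a potential game toward a maximizer
of the potential, but it can take exponentially long to do so. For
semi-anonymous potential games, Borowski and Marden showed that a variant with
state-dependent clock rates reaches a nearly optimal expected potential in time
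$O(n\log\log n)$, where $n$ is the number of agents. Their proof rests on a
logarithmic Sobolev inequality for convex bodies. We give a short,
self-contained proof whose only tools are the basic properties of Shannon
entropy and the Cauchy--Schwarz inequality. It recovers their theorem with an
explicit constant and without their assumption on population sizes, and it
improves the time to $O(n)$, which is the best possible order in $n$.
\end{abstract}

\section{Introduction}

A common way to control a multi-agent system is to let its agents learn in a
game. If the utilities are chosen so that the system objective is a potential
function \cite{MS96}, then \emph{log-linear learning} \cite{Blume93}, a noisy
best response rule, concentrates on optimal configurations in the long run when
the noise is small. The long run may, however, be exponentially long in the
number of agents \cite{SS10}.

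Better guarantees are available when the game has additional structure.
Montanari and Saberi \cite{MS10} relate the convergence time in coordination
games to the interaction graph. Shah and Shin \cite{SS10} modify the agents'
clock rates and obtain nearly linear convergence when all $n$ agents are
interchangeable. Borowski and Marden \cite{BM15} extend this result to
\emph{semi-anonymous} potential games, which have several populations of
interchangeable agents. Their main theorem \cite[Theorem~1]{BM15} gives a
convergence time of order $n\log\log n$ for Lipschitz potentials. More
recently, Maddux, Ouhamma and Kamgarpour \cite{MOK24} obtained finite-time
bounds without the Lipschitz assumption, at the price of a larger dependence
on $n$.

The proof in \cite{BM15}, which follows \cite{SS10}, estimates the log-Sobolev
constant of the learning process. It passes through two auxiliary Markov chains
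to a random walk in a polytope, interpolates functions from the lattice points
to the whole polytope, and applies a theorem of Frieze and Kannan \cite{FK99}
on convex bodies. The resulting integrals are then compared with sums, and a
general mixing time bound is invoked. This paper shows that the theorem needs
none of that machinery. Its contributions are the following.

\vspace{.1cm}
\noindent -- We give an elementary proof of the main theorem of \cite{BM15},
including its dependence on every parameter (Corollary~\ref{c:BM}).

\vspace{.1cm}
\noindent -- The same proof removes the factor $\log\log n$ and the assumption
on population sizes (Theorem~\ref{t:main}). Example~\ref{x:lower} shows that
the resulting order in $n$ is optimal.

\vspace{.1cm}
The argument rests on three observations. First, the process need not be run
until it is close to stationarity: it is enough for its relative entropy $D_t$
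to fall below the dimension of the state space. Second, sorting coordinates
maps a rectangular grid onto the state space, with fibers whose size is bounded
independently of $n$. Third, entropy on a grid can be bounded one line at a
time by a sum of absolute differences. The last two observations give
$\dot D_t\le -D_t^2/\tau$ with $\tau=O(n)$, and hence $D_t\le\tau/t$ from every
initial state.

Several ingredients are borrowed. Comparing with a uniform measure and counting
states near a maximizer are steps in \cite{SS10,BM15}. Our comparison uses the
perturbation argument of Holley and Stroock \cite{HS87}, the reduction to lines
is the usual tensorization of entropy \cite[Ch.~4]{BLM13}, and the sorting map
is a form of the classical ``stars and bars'' encoding. Bounding entropy by
absolute differences is a known isoperimetric form of the log-Sobolev
inequality (see, e.g., \cite{Houdre01}), and using a nonlinear differential
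inequality to forget the initial state goes back to Nash \cite{Nash58}.
Finally, Erbar and Fathi \cite{EF16} use a bound on entropy by the square root
of its dissipation, derived from a curvature condition. They apply their
results to the constant-rate zero-range process, which is the present process
with one population and a constant potential. Apart from three textbook facts
about Shannon entropy, everything we use is proved below.

\section{Semi-Anonymous Potential Games}

A game consists of agents $N=\{1,\dots,n\}$, finite action sets $\A_i$, and
utilities $U_i:\A\to\R$, where $\A=\prod_{i}\A_i$. We write a joint action as
$a=(a_i,a_{-i})$. Suppose that $N$ is partitioned into populations
$N_1,\dots,N_m$, and that the $n_j$ agents of $N_j$ share an action set
$\bar\A_j$ with $s_j$ elements, listed in a fixed order. The \emph{aggregate
state} $x=a|_X$ of a joint action $a$ has coordinates $x_j^k$, where $nx_j^k$
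is the number of agents of $N_j$ playing their $k$th action. It ranges over
\[
X=\prod_{j=1}^m\Bigl\{x_j\in\tfrac1n\Z_{\ge0}^{s_j}\;:\;
\sum_{k=1}^{s_j}x_j^k=\frac{n_j}{n}\Bigr\}.
\]

\begin{defn}[\cite{BM15}]
Such a game is a \emph{semi-anonymous potential game} if each $U_i(a)$ depends
only on $a_i$ and $a|_X$, and there is a function $\phi:X\to\R$ such that
\begin{equation}\label{e:potential}
U_i(a_i',a_{-i})-U_i(a)=\phi\bigl((a_i',a_{-i})|_X\bigr)-\phi(a|_X)
\qquad\text{for all } i\in N,\ a\in\A,\ a_i'\in\A_i .
\end{equation}
\end{defn}

Congestion games are the standard example, with one population for each set of
admissible routes. Throughout, logarithms are natural, and
\begin{equation}\label{e:params}
s:=\Bigl|\bigcup_{j=1}^m\bar\A_j\Bigr|,\qquad
d:=\sum_{j=1}^m(s_j-1)\le m(s-1),\qquad
F:=\prod_{j=1}^m(s_j-1)!\le\min\{d!,\,s^d\}.
\end{equation}
If $d=0$, then $X$ is a single point and there is nothing to prove. We
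therefore assume $d\ge1$, so that $s\ge2$.

\section{Main Results}

We first recall the learning rule of \cite{BM15}. We then state our convergence
bound and deduce the main theorem of \cite{BM15} from it.

\subsection{Modified Log-Linear Learning}

Fix $\alpha,\beta>0$, and let $a(t)$ be the joint action at time $t$. Let
$z_i(t)$ count the agents in the population of agent $i$, including $i$, who
play $a_i(t)$. Agent $i$ revises its action at rate $\alpha n/z_i(t)$. On
revising, it selects $a_i'\in\A_i$ with probability
\begin{equation}\label{e:logit}
\frac{e^{\beta U_i(a_i',a_{-i}(t))}}
{\sum_{a_i''\in\A_i}e^{\beta U_i(a_i'',a_{-i}(t))}} .
\end{equation}
The distribution of $a(0)$ is arbitrary.

\subsection{Convergence in Semi-Anonymous Potential Games}

\begin{theorem}\label{t:main}
Consider modified log-linear learning in a semi-anonymous potential game whose
potential $\phi:X\to[0,1]$ satisfies $|\phi(x)-\phi(y)|\le\lambda\|x-y\|_1$ for
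all $x,y\in X$, where $\lambda\ge0$. Let $\eps\in(0,1)$. If
\begin{equation}\label{e:beta}
\beta\ge\frac{4d}{\eps}\,\log\max\Bigl\{2s,\ \frac{8s\lambda}{\eps}\Bigr\},
\end{equation}
then
\begin{equation}\label{e:goal}
\E\bigl[\phi(a(t)|_X)\bigr]\ge\max_{x\in X}\phi(x)-\eps
\end{equation}
whenever
\begin{equation}\label{e:time}
t\ge\frac{16\,s\,d\,F^2e^{3\beta}}{\alpha}\;n .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{a:proof}. The next statement is
\cite[Theorem~1]{BM15}. There, $c_1$ is an unspecified constant depending on
$s$, and it is also assumed that $\sum_jn_j^2\ge d$.

\begin{corollary}\label{c:BM}
Theorem~\ref{t:main} remains true if \eqref{e:beta} and \eqref{e:time} are
replaced by
\begin{align}
\beta&\ge\max\Bigl\{\frac{4m(s-1)}{\eps}\log 2ms,\
\frac{4m(s-1)}{\eps}\log\frac{8ms\lambda}{\eps}\Bigr\},\label{e:BMbeta}\\
t&\ge\frac{2^{2ms}c_1e^{3\beta}m\,\bigl((m(s-1))!\bigr)^2\,n}{4\alpha}
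\Bigl(\log\log(n+1)^{ms-m}+\log\beta+2\log\frac1\eps\Bigr),\label{e:BMtime}
\end{align}
with $c_1=16$.
\end{corollary}

\noindent\emph{Proof:}
Since $d\le m(s-1)$, \eqref{e:BMbeta} implies \eqref{e:beta}. It also gives
$\beta\ge4\log4$, so the last factor of \eqref{e:BMtime} is at least
$\log\log2+\log(4\log4)>1$. Finally, $F\le(m(s-1))!$ and
$sd\le ms^2\le m\,2^{2ms}/4$. Hence \eqref{e:BMtime} implies \eqref{e:time}.
\qed

\smallskip
The threshold \eqref{e:beta} does not involve $n$. For fixed $m$, $s$,
$\lambda$, $\eps$ and $\alpha$, Theorem~\ref{t:main} therefore gives a
convergence time linear in $n$. As in \cite{BM15}, the bound grows at least
exponentially with the numbers of populations and actions. We do not treat
games in which agents enter and leave, for which \cite{BM15} states a second
theorem with the proof omitted.

\section{Illustrative Examples}

The first example introduces the encoding of states on which the proof is
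based. The second shows that linear growth in $n$ cannot be improved.

\begin{example}[Cut points]\label{x:cuts}
Consider one population with seven agents and three actions. Choose two cut
points in $\{0,\dots,7\}$, in either order, and read the lengths of the three
resulting pieces of $[0,7]$ as action counts. The pairs $(5,2)$ and $(2,5)$
both give the counts $(2,3,2)$. Shifting a cut by one unit moves one agent:
$(5,3)$ gives $(3,2,2)$. This remains true when cuts coincide: $(5,5)$ gives
$(5,0,2)$, while $(5,6)$ and $(6,5)$ give $(5,1,1)$. The counts are constrained
to sum to seven, but the cuts range freely over a square grid.
\end{example}

\begin{example}[Linear time is necessary]\label{x:lower}
Consider one population with two actions. Let the potential, and every agent's
utility, be the fraction of agents playing the first action, so that
$\lambda=1/2$ for all $n$. Let $K_t$ be the number of these agents, with
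$K_0=0$. Then $K_t$ rises by one at rate $\alpha np$ when $K_t<n$, and falls by
one at rate $\alpha n(1-p)$ when $K_t>0$, where
$2p-1=\tanh(\beta/2n)\le\beta/2n$. At a state $0<k<n$, the drift of $K_t^2$ is
\[
\alpha n\bigl(1+2k(2p-1)\bigr)\le\alpha n(1+\beta).
\]
The drift is $\alpha np$ at $k=0$ and is negative at $k=n$. Thus
$\E[K_t^2]\le\alpha n(1+\beta)t$, and the expected potential $\E[K_t]/n$ is at
most $\sqrt{\alpha(1+\beta)t/n}$. Consequently, \eqref{e:goal} requires
$t\ge(1-\eps)^2n/(\alpha(1+\beta))$.
\end{example}

\section{Conclusion}

Fast convergence of modified log-linear learning follows from a
one-dimensional entropy estimate, once aggregate states are encoded by unsorted
cut points. This gives a short proof of the main theorem of \cite{BM15}, and it
shows that the worst-case convergence time has order exactly $n$ when the other
parameters are fixed.

\appendix

\subsection{Entropy Preliminaries}\label{a:prelim}

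We use three facts about the Shannon entropy $H$ \cite[Ch.~2]{CT06}: a
distribution on $M$ points has entropy at most $\log M$; the chain rule
$H(Y_1,\dots,Y_d)=\sum_iH(Y_i\mid Y_1,\dots,Y_{i-1})$ holds; and conditioning
on more variables does not increase entropy. The relative entropy of two
distributions is $D(\mu:\pi):=\sum_x\mu(x)\log(\mu(x)/\pi(x))$.

A \emph{grid} is a product of finite intervals of integers. Its \emph{edges}
are the unordered pairs of its points at $\ell_1$-distance one. A \emph{line}
is a subset obtained by fixing all coordinates but one.

\begin{lemma}\label{l:grid}
Let $B$ be a grid with edge set $E$, whose sides have $b_1,\dots,b_d\le n+1$
points. If $g:B\to(0,\infty)$ has average $\bar g$, then
\[
\sum_{u\in B}g(u)\log\frac{g(u)}{\bar g}\le(n+1)\sum_{\{u,v\}\in E}|g(u)-g(v)| .
\]
\end{lemma}

\noindent\emph{Proof:}
Both sides are homogeneous in $g$, so we may assume that $g$ is the
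distribution of a random point $Y\in B$. Let $Y_{-i}$ list its coordinates
other than $Y_i$. The last two entropy facts give
$H(Y)\ge\sum_iH(Y_i\mid Y_{-i})$. Hence the left side equals
\[
\log|B|-H(Y)\le\sum_{i=1}^d\bigl(\log b_i-H(Y_i\mid Y_{-i})\bigr)
=\sum_{L}\sum_{u\in L}g(u)\log\frac{g(u)}{\bar g_L},
\]
where $L$ runs over the lines in all $d$ directions and $\bar g_L$ is the
average of $g$ on $L$. For each line, $\log p\le p-1$ gives
\[
\sum_{u\in L}g(u)\log\frac{g(u)}{\bar g_L}
\le|L|\,\bar g_L\Bigl(\frac{\max_Lg}{\bar g_L}-1\Bigr)
\le(n+1)\bigl(\max_Lg-\min_Lg\bigr).
\]
The last difference is at most the sum of $|g(u)-g(v)|$ over the edges in $L$,
and each edge lies in exactly one line.
\qed

\subsection{Notation and Problem Formulation: The Aggregate Chain and Its Grid}
\label{a:setup}

\noindent\emph{The aggregate chain.}
Call distinct states $x,y\in X$ \emph{neighbors}, written $x\sim y$, if $y$
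arises from $x$ when one agent changes its action. Sums over $x\sim y$ count
each unordered pair once. Within a population, the agents on any occupied
action revise at total rate $\alpha n$. By \eqref{e:potential} and
\eqref{e:logit}, $a(t)|_X$ is therefore an irreducible Markov chain that jumps
from $x$ to a neighbor $y$ at rate
\[
q(x,y)=\alpha n\,e^{\beta\phi(y)}/W(x,y).
\]
Here $W(x,y)$ is the sum of $e^{\beta\phi}$ over the at most $s$ states among
which the moving agent chooses. These states are the same for the move from $y$
to $x$, so $W(x,y)=W(y,x)\le se^\beta$. Define
\[
Z:=\sum_{x\in X}e^{\beta\phi(x)},\qquad \pi(x):=e^{\beta\phi(x)}/Z,\qquad
c(x,y):=\pi(x)q(x,y).
\]
Since $0\le\phi\le1$,
\begin{equation}\label{e:bounds}
\frac1Z\le\pi(x)\le\frac{e^\beta}{Z},\qquad\text{and}\qquad
c(x,y)=c(y,x)\ge\frac{\alpha n}{se^\beta Z}\quad\text{for }x\sim y .
\end{equation}
Let $\mu_t$ be the distribution of $a(t)|_X$, and let $D_t:=D(\mu_t:\pi)$.

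\smallskip
\noindent\emph{The grid.}
From now on $B:=\prod_{j=1}^m\{0,\dots,n_j\}^{s_j-1}$, a grid of dimension $d$
with edge set $E$. Define $S:B\to X$ as in Example~\ref{x:cuts}. Given
$u\in B$, sort the $s_j-1$ coordinates belonging to population $j$ into a list
$w_1\le\dots\le w_{s_j-1}$, put $w_0=0$ and $w_{s_j}=n_j$, and set
\[
S(u)_j^k:=(w_k-w_{k-1})/n,\qquad k=1,\dots,s_j .
\]
This map has two properties.

\smallskip
\noindent(a) \emph{Every state has at least one and at most $F$ preimages.}
Indeed, a state corresponds to exactly one sorted list for each population,
given by the partial sums of its counts. The list for population $j$ has at
most $(s_j-1)!$ orderings.

\smallskip
\noindent(b) \emph{If $\{u,v\}\in E$, then $S(u)\sim S(v)$, and in particular
$\|S(u)-S(v)\|_1=2/n$.}
Indeed, suppose a coordinate of population $j$ is raised from $\ell<n_j$ to
$\ell+1$. In the sorted list, the last entry $w_k$ equal to $\ell$ increases by
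one and nothing else changes. So one agent of $N_j$ moves from action $k+1$ to
action $k$.

\subsection{Proof of Theorem~\ref{t:main}}\label{a:proof}

Two lemmas remain. Lemma~\ref{l:potential} shows that any distribution with
moderate relative entropy has a nearly optimal expected potential.
Lemma~\ref{l:decay} shows that the relative entropy becomes moderate in linear
time. Write $\phi^\star:=\max_{x\in X}\phi(x)$.

\begin{lemma}\label{l:potential}
Under the hypotheses of Theorem~\ref{t:main}, every distribution $\mu$ on $X$
satisfies
\[
\E_\mu[\phi]\ge\phi^\star-\frac{3\eps}{4}-\frac{D(\mu:\pi)}{\beta}.
\]
\end{lemma}

\noindent\emph{Proof:}
We have $D(\mu:\pi)=\log Z-\beta\,\E_\mu[\phi]-H(\mu)$, and
$H(\mu)\le\log|X|\le\log|B|$ by (a). It therefore suffices to show that
$Z/|B|\ge e^{\beta(\phi^\star-3\eps/4)}$.

Put $\theta:=1/\max\{1,4\lambda/\eps\}$ and $r:=\theta/(2(s-1))$. Then
$\lambda\theta\le\eps/4$, and \eqref{e:beta} says that
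$(2s/\theta)^d\le e^{\beta\eps/4}$. Choose $u^\star\in B$ with
$\phi(S(u^\star))=\phi^\star$. Let $B'\subseteq B$ be a grid containing
$u^\star$ with $k_j:=\lfloor rn_j\rfloor+1\le n_j+1$ points along each
coordinate of population $j$. Every $u\in B'$ is joined to $u^\star$ by a path
of at most $\sum_j(s_j-1)rn_j\le\theta n/2$ edges. By (b) and the Lipschitz
condition,
\[
\phi(S(u))\ge\phi^\star-\lambda\theta\ge\phi^\star-\eps/4
\qquad\text{for all }u\in B'.
\]
Since $n_j+1\le k_j(1/r+1)\le k_j\cdot2s/\theta$, we have
$|B|/|B'|\le(2s/\theta)^d\le e^{\beta\eps/4}$. Also
$F\le s^d\le e^{\beta\eps/4}$. Hence, by (a),
\[
\frac{Z}{|B|}\ge\frac{1}{F|B|}\sum_{u\in B'}e^{\beta\phi(S(u))}
\ge\frac{|B'|}{F|B|}\,e^{\beta(\phi^\star-\eps/4)}
\ge e^{\beta(\phi^\star-3\eps/4)},
\]
which is the required bound.
\qed

\begin{lemma}\label{l:decay}
For every potential $\phi:X\to[0,1]$, every initial distribution, and every
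$t>0$,
\[
D_t\le\frac{\tau}{t},\qquad\text{where }
\tau:=\frac{16\,s\,d^2F^2e^{3\beta}\,n}{\alpha}.
\]
\end{lemma}

\noindent\emph{Proof:}
Fix $t>0$ and let $h:=\mu_t/\pi$, which is positive by irreducibility. We
compare both the derivative $\dot D_t$ and the value $D_t$ with
\[
I:=\frac1Z\sum_{x\sim y}\frac{(h(x)-h(y))^2}{h(x)+h(y)} .
\]

\noindent\textbf{Step 1, The derivative:}
Since $c$ is symmetric, the forward equation reads
$\dot\mu_t(x)=\sum_{y:\,y\sim x}c(x,y)(h(y)-h(x))$. Using also
$\sum_x\dot\mu_t(x)=0$, we get
\begin{equation}\label{e:derivative}
-\dot D_t=-\sum_x\dot\mu_t(x)\log h(x)
=\sum_{x\sim y}c(x,y)\bigl(h(x)-h(y)\bigr)\log\frac{h(x)}{h(y)}
\ge\frac{\alpha n}{se^\beta}\,I .
\end{equation}
The last step uses \eqref{e:bounds} and the inequality
$(p-p')\log(p/p')\ge(p-p')^2/(p+p')$ for $p,p'>0$, which follows from the mean
value theorem.

\smallskip
\noindent\textbf{Step 2, The value:}
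Let $g:=h\circ S$, with average $\bar g$ on $B$. The function
$\psi(p):=p\log(p/\bar g)-p+\bar g$ is nonnegative on $(0,\infty)$, and
$\sum_x\pi(x)\psi(h(x))=D_t+\psi(1)\ge D_t$. By \eqref{e:bounds}, the
surjectivity of $S$, and Lemma~\ref{l:grid},
\[
D_t\le\frac{e^\beta}{Z}\sum_{u\in B}\psi(g(u))
=\frac{e^\beta}{Z}\sum_{u\in B}g(u)\log\frac{g(u)}{\bar g}
\le\frac{(n+1)e^\beta}{Z}\sum_{\{u,v\}\in E}|g(u)-g(v)| .
\]
By (b), $S$ maps each edge to a pair of neighbors. Each grid point lies on at
most $2d$ edges, so by (a) a given state occurs in the images of at most $2dF$
edges. In particular, a given pair of neighbors is the image of at most $2dF$
edges. Moreover, $\sum_xh(x)\le Z\sum_x\pi(x)h(x)=Z$ by \eqref{e:bounds}. The
Cauchy--Schwarz inequality now gives
\[
\Bigl(\sum_{\{u,v\}\in E}|g(u)-g(v)|\Bigr)^2
\le\sum_{\{u,v\}\in E}\bigl(g(u)+g(v)\bigr)
\sum_{\{u,v\}\in E}\frac{(g(u)-g(v))^2}{g(u)+g(v)}
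\le(2dFZ)(2dFZI).
\]
Since $n+1\le2n$, we conclude that
\begin{equation}\label{e:value}
D_t\le4n\,dF\,e^\beta\sqrt I .
\end{equation}

\noindent\textbf{Step 3, Integration:}
We may assume $D_t>0$. By \eqref{e:derivative}, $D$ is nonincreasing, so it is
positive on $(0,t]$. On this interval, \eqref{e:value} and
\eqref{e:derivative} give
\[
D^2\le16n^2d^2F^2e^{2\beta}\cdot\frac{se^\beta}{\alpha n}\,(-\dot D)
=-\tau\dot D .
\]
Thus $1/D$ is positive and has derivative at least $1/\tau$ on $(0,t]$, whence
$1/D_t\ge t/\tau$.
\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{t:main}:}
Condition \eqref{e:time} says that $t\ge\tau/d$, so $D_t\le d$ by
Lemma~\ref{l:decay}. Since $\log2s>1$, condition \eqref{e:beta} gives
$d\le\beta\eps/4$. Lemma~\ref{l:potential}, applied to $\mu_t$, yields
\[
\E\bigl[\phi(a(t)|_X)\bigr]\ge\phi^\star-\frac{3\eps}{4}-\frac{\eps}{4}
=\phi^\star-\eps,
\]
which is \eqref{e:goal}.
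\qed

\end{document}
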